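# Sharp Last-Iterate Analysis of Inexact Over-relaxed ADMM via Dissipativity Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case error of the last iterate of inexact over-relaxed ADMM on convex problems with one smooth term. The analysis covers every penalty, every relaxation parameter in $(0,2)$ and every sequence of subproblem tolerances. The initial distance and the square roots of the tolerances form a single sequence, and the worst-case objective error has the order of the squared norm of its isotonic regression. We also identify the leading constant, which is asymptotically exact for all nonincreasing tolerances. A second theorem gives the exact order of the primal and dual residuals. These results replace the ergodic upper bound of Zhou and Pan (2024) by matching upper and lower bounds at the last iterate.

**Keywords:** Over-relaxed ADMM; Inexact Solution; Last Iterate; Isotonic Regression

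## 1. Introduction

The alternating direction method of multipliers (ADMM) is a standard tool for large and distributed convex problems (Boyd et al., 2011). It addresses

$$F_\star=\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c,\tag{1}$$

where $f$ is typically a smooth loss and $g$ a regularizer. Given a penalty $\rho>0$ and a relaxation parameter $\alpha$, its inexact over-relaxed form computes

$$x_{k}\approx\operatorname*{argmin}_x\Big\{f(x)+\frac\rho2\|Ax+Bz_{k-1}-c-u_{k-1}\|^2\Big\},\tag{2a}$$

$$z_{k}\approx\operatorname*{argmin}_z\Big\{g(z)+\frac\rho2\|\alpha Ax_{k}-(1-\alpha)Bz_{k-1}+Bz-\alpha c-u_{k-1}\|^2\Big\},\tag{2b}$$

$$u_{k}=u_{k-1}-\big(\alpha Ax_{k}-(1-\alpha)Bz_{k-1}+Bz_{k}-\alpha c\big).\tag{2c}$$

The sign $\approx$ means that the objectives in (2a) and (2b) exceed their minima by at most $\epsilon_k$ and $\delta_k$, respectively.

The user chooses these tolerances and normally keeps the last iterate. We ask how large its error can be for a given choice. For nonincreasing tolerances and initial distance $D$, we prove that the worst-case objective error after $T$ iterations is

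$$\big(1+O(T^{-1/2})\big)\frac{\rho}{4\alpha T}\Big(\sqrt{1+(\alpha-1)^2}\,D+\alpha\sqrt{\tfrac2\rho}\sum_{k=1}^T\big(\sqrt{\epsilon_k}+\sqrt{\delta_k}\big)\Big)^2.\tag{3}$$

This is a special case of a two-sided bound for arbitrary tolerances.

### 1.1. Related Work

Eckstein and Bertsekas (1992) proved convergence under summable errors by viewing ADMM as Douglas–Rachford splitting (DRS). Building on Nishihara et al. (2015) and Hu and Lessard (2017), Zhou and Pan (2024, Theorem 9) analyzed (2) with a quadratic storage function. They bound a Lagrangian gap by a multiple of $(D+\sum_k\sqrt{\epsilon_k}+\sum_k\sqrt{\delta_k})^2/T$. This result has two limitations.

- It concerns averaged iterates, and its gap does not control feasibility.
- It has no matching lower bound, so it does not tell which tolerances are necessary.

For the last iterate of exact, unrelaxed DRS with a small stepsize, Davis and Yin (2017) proved an $o(1/T)$ objective error and an $o(1/T^2)$ squared residual. Without smoothness, Liang et al. (2016) obtained an $O(1/T)$ squared residual when the errors remain summable after multiplication by $k$.

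The closest result to ours is due to Liu and Hu (2026), who prove part of a conjecture of Abbaszadehpeivasti and Zamani (2025). Their Corollary 6 treats unrelaxed DRS with an $L$-smooth term, stepsize $\gamma\le(2\sqrt2-1)/L$, initial distance $R$ and errors $e_k$ in the state. It bounds the objective error by

$$\frac1{4\gamma}\Big(\frac R{\sqrt T}+\sum_{k<T}\frac{\|e_k\|}{\sqrt{T-k}}\Big)^2.\tag{4}$$

Both proximal steps are exact there. The bound is sharp for a single error, but not for several errors together (Remark 8).

We borrow several ideas. Moving a comparison point toward the iterates is a technique of Zamani and Glineur (2025), also used by Liu and Hu (2026). Condat and Richtárik (2026), following an observation they credit to Grimmer and Shen, use a Moreau envelope with a shrinking parameter as a potential for proximal stochastic gradient descent. Their worst-case instances, like ours, are separable. Our function $\Phi$ is a relative of the Douglas–Rachford envelope (Patrinos et al., 2014). The use of isotonic regression as a norm goes back to the level functions of Halperin (1953).

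### 1.2. Organization and Contributions of This Paper

Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 gives examples. All proofs are in the Appendix. The contributions are as follows.

- Theorem 6 gives the order of the worst-case last-iterate objective error for every tolerance sequence, together with its leading constant. It holds for all $\rho>0$ and $\alpha\in(0,2)$.
- Theorem 10 gives the exact order of the residuals. It also yields a sharp last-iterate bound on the gap studied by Zhou and Pan (2024).
- For nonincreasing tolerances, Corollary 7 gives necessary and sufficient conditions for uniform convergence and for the rate $O(1/T)$. Proposition 11 shows that the range of $\alpha$ cannot be enlarged.

## 2. Preliminaries and Notation

Norms are Euclidean, and $\operatorname{prox}_h(t)$ is the minimizer of $h+\frac12\|\cdot-t\|^2$. For proper closed convex $h$, the maps $\operatorname{prox}_h$, $I-\operatorname{prox}_h$ and $2\operatorname{prox}_h-I$ are nonexpansive. If $h$ is convex with $\ell$-Lipschitz gradient, then (Nesterov, 2013, Theorem 2.1.5)

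$$h(w')\ge h(w)+\langle\nabla h(w),w'-w\rangle+\tfrac1{2\ell}\|\nabla h(w')-\nabla h(w)\|^2.\tag{5}$$

We use the setting of Zhou and Pan (2024, Theorem 9).

**Assumption 1** *The function $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed and convex, $A$ is invertible, and $B$ has full column rank. There are a feasible pair $(x_\star,z_\star)$ and a vector $u_\star$ with $\nabla f(x_\star)=\rho A^\top u_\star$ and $\rho B^\top u_\star\in\partial g(z_\star)$.*

Fix $\ell>0$ and $D\ge0$ such that

$$\frac{L}{\rho\,\sigma_{\min}(A)^2}\le\ell,\qquad \|B(z_0-z_\star)\|^2+\|u_0-u_\star\|^2\le D^2.\tag{6}$$

Assumption 1 and (6) are in force throughout, and $\alpha\in(0,2)$ except in Proposition 11. The letter $C$ denotes constants that depend only on $\alpha$ and $\ell$.

We measure the objective error at the feasible point determined by $z_T$, the Lagrangian gap, and the squared residuals:

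$$\begin{aligned}\Delta_T&=f\big(A^{-1}(c-Bz_T)\big)+g(z_T)-F_\star,\\ G_T&=f(x_T)+g(z_T)-F_\star-\rho\langle u_\star,Ax_T+Bz_T-c\rangle,\\ R_T&=\|Ax_T+Bz_T-c\|^2+\|B(z_T-z_{T-1})\|^2.\end{aligned}$$

Let $\overline\Delta_T$, $\overline G_T$ and $\overline R_T$ be their suprema over all dimensions, all problems and initial points satisfying Assumption 1 and (6), and all runs of (2) with the given tolerances.

Put $a_k=\sqrt{2\epsilon_k/\rho}$, $b_k=\sqrt{2\delta_k/\rho}$ and $\chi=\sqrt{1+(\alpha-1)^2}$. Define $d\in\mathbb R^T$ by

$$d_1=\chi D+\alpha(a_1+b_1),\qquad d_k=\alpha(a_k+b_k)\quad(2\le k\le T),$$

and set $d_k=0$ for $k\le0$. The *isotonic regression* $d^\circ\in\mathbb R^T$ is the projection of $d$ onto the cone of nondecreasing vectors. We also need

$$S_m=\sum_{k=T-m+1}^Td_k,\qquad M=\max_{m\ge1}\frac{S_m}m,\qquad\Gamma=\sum_{j\ge0}\Big(\frac{S_{2^j}}{2^j}\Big)^2.$$

**Lemma 1** *Let $\theta_k=d_k/d_k^\circ$, with $0/0=1$.*

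1. *We have $\langle d,d^\circ\rangle=\|d^\circ\|^2$, $d^\circ_T=M$, and $\sum_{k=T-m+1}^T\theta_k\le m$ for $m\le T$.*
2. *We have $\|d^\circ\|\le\sum_{k=1}^Td_k/\sqrt{T-k+1}$.*
3. *We have $M^2/4\le\Gamma\le(3+\log_2T)M^2$.*

## 3. Dissipativity for the Objective Error of Inexact ADMM

### 3.1. Inexact ADMM as a Dynamical System

Use the variables $w=Ax$ and $y=c-Bz$. Let $\hat f(w)=f(A^{-1}w)/\rho$ and $\hat g(c-Bz)=g(z)/\rho$, with $\hat g=+\infty$ off $c-\operatorname{im}B$. Then $\nabla\hat f$ is $\ell$-Lipschitz, and (2) becomes

$$\begin{aligned}w_k&\approx\operatorname{prox}_{\hat f}(y_{k-1}+u_{k-1}),& t_k&=\alpha w_k+(1-\alpha)y_{k-1}-u_{k-1},\\ y_k&\approx\operatorname{prox}_{\hat g}(t_k),& u_k&=y_k-t_k,\end{aligned}\tag{7}$$

with tolerances $a_k^2/2$ and $b_k^2/2$. For an arbitrary vector $t$, define

$$y(t)=\operatorname{prox}_{\hat g}(t),\quad w(t)=\operatorname{prox}_{\hat f}(2y(t)-t),\quad r(t)=y(t)-w(t),\quad\mathcal Tt=t-\alpha r(t).$$

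The vectors $\beta(t)=\nabla\hat f(w(t))$ and $\gamma(t)=t-y(t)\in\partial\hat g(y(t))$ satisfy $r=\beta+\gamma$. Set

$$\Phi(t)=\hat f(w(t))+\hat g(y(t))+\langle\beta(t),r(t)\rangle+\tfrac12\|r(t)\|^2-F_\star/\rho.$$

At $t_\star=y_\star-u_\star$, both $r$ and $\Phi$ vanish. The next lemma says that $r$ is nearly a subgradient of $\Phi$, whatever the penalty.

**Lemma 2** *Let primes denote evaluation at $t'$. For all $t,t'$,*

$$\Phi'\ge\Phi+\langle r,t'-t\rangle+\tfrac12\|r'-r\|^2+\langle\beta'-\beta,r+r'\rangle+\tfrac1{2\ell}\|\beta'-\beta\|^2.\tag{8}$$

*Consequently,*

$$\langle r'-r,t'-t\rangle\ge\|r'-r\|^2+\tfrac1\ell\|\beta'-\beta\|^2,\tag{9}$$

$$\|\mathcal Tt'-\mathcal Tt\|^2\le\|t'-t\|^2-\alpha(2-\alpha)\|r'-r\|^2.\tag{10}$$

Inexact ADMM is the system $\mathcal T$, started at rest and driven by inputs of size at most $d_k$.

**Lemma 3** *There are states $\xi_k$, equal to $t_\star$ for $k\le0$, such that for $j<k\le T$,*

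$$\|\xi_k-\mathcal T^{k-j}\xi_j\|\le\sum_{i=j+1}^kd_i.$$

*If $k\ge1$, the same bound holds for $\|t_k-\mathcal T^{k-j-1}\xi_j\|$.*

### 3.2. Convergence Analysis via Dissipativity Theory

The function $\Phi$ need not be convex. We therefore introduce the convex function

$$H(v)=\sup_t\big\{\Phi(t)-\ell\|r(t)\|^2+\langle r(t),v-t\rangle\big\}.\tag{11}$$

Let $\kappa=1+\ell+\alpha^2/(2-\alpha)$ and $K=2\kappa+2\ell+\alpha$. For $0<\eta\le\frac12$, define the energies

$$E_\eta=\Phi+\frac\kappa{2\eta}\|r\|^2,\qquad E=E_{1/2}.$$

**Lemma 4** *For all $t,v$ and $0<\eta\le\frac12$:*

1. *$0\le H\le\Phi+\ell\|r\|^2\le E-\|r\|^2$, and $H(t_\star)=0$.*
2. *$\|r(\mathcal Tt)\|\le\|r(t)\|$ and $E_\eta(t)-E_\eta(\mathcal Tt)\ge\alpha(1-\eta)\|r(t)\|^2$.*
3. *$\alpha(E_\eta(t)-H(v))+\frac12\|\mathcal Tt-v\|^2\le\frac12\|t-v\|^2+\frac{\alpha K}{4\eta}\|r(t)\|^2$.*
4. *$\sqrt E$ is $(2+\kappa)$-Lipschitz.*
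5. *$\Delta_T/\rho\le E(t_T)+(\ell+\frac12)b_T^2$.*

Our storage functions are the Moreau envelopes

$$V_\tau(t)=\min_v\Big\{H(v)+\frac{\|t-v\|^2}{2\tau}\Big\},\qquad\tau>0,$$

which are nonincreasing in $\tau$. By Cauchy–Schwarz, an input $e$ obeys the supply inequality

$$V_{\tau+\theta}(t+e)\le V_\tau(t)+\frac{\|e\|^2}{2\theta},\qquad\theta>0.\tag{12}$$

Inputs thus raise the parameter $\tau$. Exact iterations lower it by $2\alpha$ each, up to a loss that does not grow with their number.

**Lemma 5** *There is $C_0=C_0(\alpha,\ell)>0$ such that, for every integer $N>C_0/\alpha$ and every $t$,*

$$E(\mathcal T^Nt)\le V_{\alpha N-C_0}(t),\tag{13}$$

$$V_\tau(\mathcal T^Nt)\le V_{\tau+2\alpha N-C_0}(t)\quad\text{for all }\tau\ge N.\tag{14}$$

Isotonic regression gives the right balance between (12) and (14). This leads to the main theorem.

**Theorem 6** *Let $\rho>0$ and $\alpha\in(0,2)$. For every $T\ge1$, $D\ge0$ and all nonnegative tolerances,*

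$$\Big|\sqrt{4\alpha\overline\Delta_T/\rho}-\|d^\circ\|\Big|\le CM.\tag{15}$$

*Moreover,*

$$\frac\rho{16}\|d^\circ\|^2\le\overline\Delta_T\le C\rho\|d^\circ\|^2.\tag{16}$$

*The lower bounds already hold with $f=0$ and $g$ a weighted sum of absolute values.*

The remainder $M$ is the largest entry of $d^\circ$. Hence $\overline\Delta_T\sim\rho\|d^\circ\|^2/(4\alpha)$ whenever $M=o(\|d^\circ\|)$. This leading term does not involve the smoothness constant.

**Corollary 7** *Suppose that $\epsilon_k$ and $\delta_k$ are nonincreasing. Then $\overline\Delta_T$ is given by (3), with an implied constant depending only on $\alpha$ and $\ell$. For fixed $D$ and fixed infinite tolerance sequences:*

- *$\overline\Delta_T\to0$ if and only if $\epsilon_k+\delta_k=o(1/k)$;*
- *$\overline\Delta_T=O(1/T)$ if and only if $\sum_k(\sqrt{\epsilon_k}+\sqrt{\delta_k})<\infty$.*

**Remark 8** The bound (4) combines errors as in Lemma 1(2). For constant $d$, the square of that sum is asymptotically $4\|d^\circ\|^2$. For $d_k=(T-k+1)^{-1/2}$, it exceeds $\|d^\circ\|^2$ by a factor of order $\log T$. On the other hand, (4) has no remainder, while our constant $C$ is large and has not been optimized. Within its range, (4) can therefore be the better estimate for short runs.

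## 4. Dissipativity for the Residuals and the Gap of Inexact ADMM

Lemma 4(1) bounds the squared residual by the energy, but this can lose a factor of order $T$. We use the following estimate instead. It is modeled on the slope estimates for gradient flows (Brézis, 1973; Ambrosio et al., 2008, Chapter 4).

**Lemma 9** *For all $t,v$ and $N\ge1$,*

$$\|r(\mathcal T^{2N}t)\|^2\le\Big(1+\frac C{\sqrt N}\Big)\|r(v)\|^2+\frac{C\|t-v\|^2}{N^2}.$$

The factors $1+C/\sqrt N$ have a bounded product over dyadic $N$, so the lemma can be applied on all time scales.

**Theorem 10** *Under the conditions of Theorem 6, for $T\ge2$,*

$$\frac\Gamma{320}\le\overline R_T\le C\,\Gamma,\qquad\Big|\sqrt{4\alpha\overline G_T/\rho}-\|d^\circ\|\Big|\le C\sqrt\Gamma.$$

*In particular, for nonincreasing tolerances $\overline G_T$ is given by (3) with $O(T^{-1/2})$ replaced by $O(\sqrt{\log T/T})$.*

For comparison, take $\alpha=1$. With the storage matrix of their Theorem 11, the ergodic bound of Zhou and Pan (2024) is at least

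$$\frac1T\Big(\sqrt{\rho/2}\,D+(2+\sqrt2)\sum_k\sqrt{\epsilon_k}+2\sum_k\sqrt{\delta_k}\Big)^2.$$

For nonincreasing tolerances, Theorem 10 controls the same gap at the last iterate. The three coefficients become asymptotically $\sqrt\rho/2$, $1/\sqrt2$ and $1/\sqrt2$, and none can be reduced.

## 5. Examples

Take $\epsilon_k=\delta_k=k^{-\mu}$, with the other parameters fixed. Table 1 follows from Corollary 7 and Theorem 10, since here $\Gamma$ has the order of $T^{-\mu}\log T+S_T^2/T^2$.

**Table 1:** Worst-case errors as $T\to\infty$. The worst instance may depend on $T$.

| Exponent | Asymptotic value of $\overline\Delta_T$ and $\overline G_T$ | Order of $\overline R_T$ |
|---|---|---|
| $0\le\mu<2$ | $8\alpha(2-\mu)^{-2}\,T^{1-\mu}$ | $T^{-\mu}\log T$ |
| $\mu=2$ | $2\alpha(\log T)^2/T$ | $(\log T)^2/T^2$ |
| $\mu>2$ | $\rho\big(\sum_{k\ge1}d_k\big)^2/(4\alpha T)$ | $1/T^2$ |

Without monotonicity, summability of $d$ does not give the rate $O(1/T)$. If $d_k=j^{-2}$ at $k=2^j$, $j\ge1$, and $d_k=0$ otherwise, then (16) gives $\overline\Delta_{2^j}\ge\rho/(16j^4)$.

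The last example concerns the range of $\alpha$.

**Proposition 11** *For $\alpha=2$, the upper bound in (16) fails for every constant $C$. For each $\alpha>2$, there is an exact run on which $\Delta_T$, $G_T$ and the gap at the averaged iterates tend to infinity.*

In particular, the extension to $\alpha>2$ asserted after Theorem 11 of Zhou and Pan (2024) does not hold.

## 6. Conclusion

We have characterized how arbitrary subproblem tolerances affect the last iterate of over-relaxed ADMM. The objective error is governed by the isotonic regression of the error sequence, and the residuals by its means over final windows of dyadic length. The orders are sharp for every schedule, and the leading constant of the objective error is sharp for every nonincreasing schedule. We have not determined the best dependence of the remainder on $\alpha$ and $\ell$.

## Appendix A. Proofs for Sections 2 and 3

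### A.1. Proof of Lemma 1

The entries of $d^\circ$ are the slopes of the greatest convex minorant of the cumulative sums of $d$ (Robertson et al., 1988, Chapter 1). Thus $\{1,\dots,T\}$ splits into consecutive blocks with two properties: on each block $d^\circ$ equals the mean of $d$, and no final segment of the block has a larger mean. Part 1 follows by summing over blocks.

Since $d^\circ$ is nonnegative and nondecreasing, $d_k^\circ\le\|d^\circ\|/\sqrt{T-k+1}$. Substituting this in $\|d^\circ\|^2=\langle d,d^\circ\rangle$ gives part 2.

If $m\le2^j<2m$, then $S_m/m\le2S_{2^j}/2^j$, so $M^2\le4\Gamma$. Each term of $\Gamma$ is at most $M^2$, and the terms with $2^j>T$ sum to at most $\frac43(S_T/T)^2$. This gives part 3. ∎

### A.2. Proof of Lemma 2

Apply (5) to $\hat f$ and the subgradient inequality to $\hat g$. Since $w=y-r$ and $\beta+\gamma=r$,

$$\hat f(w')+\hat g(y')\ge\hat f(w)+\hat g(y)+\langle r,y'-y\rangle-\langle\beta,r'-r\rangle+\tfrac1{2\ell}\|\beta'-\beta\|^2.$$

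Substitute $y=t-r+\beta$ and $y'=t'-r'+\beta'$, and add $\langle\beta',r'\rangle+\frac12\|r'\|^2-F_\star/\rho$ to both sides. This gives (8). Adding (8) to its copy with $t,t'$ exchanged gives (9). Expanding $\|t'-t-\alpha(r'-r)\|^2$ and using (9) gives (10). ∎

### A.3. Proof of Lemma 3

The subproblems in (7) are 1-strongly convex. Hence $w_k$ and $y_k$ lie within $a_k$ and $b_k$ of their exact minimizers. Put $\mathcal R=2\operatorname{prox}_{\hat f}-I$ and

$$q_k=(1-\tfrac\alpha2)(y_k-u_k)+\tfrac\alpha2\mathcal R(y_k+u_k).$$

This is the value of $t_{k+1}$ when $w_{k+1}$ is exact, so $\|t_{k+1}-q_k\|\le\alpha a_{k+1}$.

For $k\ge1$ we have $y_k-u_k=t_k$ and $y_k+u_k=2y_k-t_k$. Also $\mathcal Tt=(1-\frac\alpha2)t+\frac\alpha2\mathcal R(2y(t)-t)$. Therefore $\|q_k-\mathcal Tt_k\|\le\alpha b_k$.

Write $\tilde y=y_0-y_\star$ and $\tilde u=u_0-u_\star$. Since $\mathcal R(y_\star+u_\star)=t_\star$, Cauchy–Schwarz and the parallelogram law give

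$$\|q_0-t_\star\|\le(1-\tfrac\alpha2)\|\tilde y-\tilde u\|+\tfrac\alpha2\|\tilde y+\tilde u\|\le\chi D.$$

Set $\xi_k=q_k$ for $k\ge1$ and $\xi_k=t_\star$ otherwise. Then $\|t_k-\xi_{k-1}\|+\|\xi_k-\mathcal Tt_k\|\le d_k$ for $k\ge1$. Both claims follow by induction, because $\mathcal T$ is nonexpansive and fixes $t_\star$. ∎

### A.4. Proof of Lemma 4

*Part 1.* The last two terms of (8) sum to at least $-\frac\ell2\|r+r'\|^2\ge-\ell\|r\|^2-\ell\|r'\|^2$. Hence $H\le\Phi+\ell\|r\|^2$. Choosing $t=t_\star$ in (11) gives $H\ge0$. The rest follows from $\kappa\ge\ell+1$ and the vanishing of $\Phi$ and $r$ at $t_\star$.

*Part 2.* Take $t'=\mathcal Tt$. By (9),

$$\alpha(\|r\|^2-\|r'\|^2)\ge(2-\alpha)\|r'-r\|^2+\tfrac2\ell\|\beta'-\beta\|^2.$$

So $\|r'\|\le\|r\|$. By Cauchy–Schwarz, $X=\alpha\|r'-r\|+2\|\beta'-\beta\|$ satisfies $X^2\le2\kappa\alpha(\|r\|^2-\|r'\|^2)$. Now (8), with $t,t'$ exchanged, yields

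$$\Phi-\Phi'\ge\alpha\|r\|^2-X\|r\|\ge\alpha(1-\eta)\|r\|^2-\frac{X^2}{4\alpha\eta},$$

which proves the claim.

*Part 3.* By (11), $E_\eta(t)-H(v)\le\langle r,t-v\rangle+(\frac\kappa{2\eta}+\ell)\|r\|^2$. Multiply by $\alpha$ and expand $\frac12\|t-\alpha r-v\|^2$.

*Part 4.* The map $r$ is nonexpansive by (9), and so is $\beta=(I-\operatorname{prox}_{\hat f})\circ(2\operatorname{prox}_{\hat g}-I)$. For $t'=t+e$, the exchanged form of (8) gives $\Phi'\le\Phi+3\|r\|\|e\|+2\|e\|^2$. Since $\|r\|^2\le E(t)$,

$$E(t')\le E(t)+(3+2\kappa)\|r\|\|e\|+(2+\kappa)\|e\|^2\le\big(\sqrt{E(t)}+(2+\kappa)\|e\|\big)^2.$$

*Part 5.* Evaluate $y,w,r,\beta,\gamma$ at $t_T$ and put $\zeta=y_T-y$, so that $\|\zeta\|\le b_T$. The tolerance condition and smoothness give

$$\begin{aligned}\hat g(y_T)&\le\hat g(y)+\langle\gamma,\zeta\rangle-\tfrac12\|\zeta\|^2+\tfrac12b_T^2,\\ \hat f(y_T)&\le\hat f(w)+\langle\beta,r+\zeta\rangle+\tfrac\ell2\|r+\zeta\|^2.\end{aligned}$$

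Adding them gives $\Delta_T/\rho\le\Phi(t_T)-\frac12\|r-\zeta\|^2+\ell\|r\|^2+(\ell+\frac12)b_T^2$. ∎

### A.5. Proof of Lemma 5

By Lemma 4(2,3), for every $\lambda\ge K$,

$$(\lambda+\alpha)\big(E(\mathcal Tt)-H(v)\big)+\tfrac12\|\mathcal Tt-v\|^2\le\lambda\big(E(t)-H(v)\big)+\tfrac12\|t-v\|^2.\tag{17}$$

For $s>K$, define

$$U_s(t)=\inf_v\Big\{H(v)+\frac Ks\big(E(t)-H(v)\big)+\frac{\|t-v\|^2}{2s}\Big\}.$$

Then

$$V_s\le U_s,\qquad E(\mathcal T^mt)\le U_{K+\alpha m}(t)\quad(m\ge1).\tag{18}$$

For the first inequality, test $V_s$ at $v+\frac Ks(t-v)$ and use convexity of $H$ together with $H\le E$. For the second, iterate (17) with $\lambda=K,K+\alpha,\dots$.

*Step 1: one iteration.* We claim that

$$U_{s'}(\mathcal Tt)\le U_s(t)\quad\text{if }s\ge2(K+\alpha)\text{ and }s'\ge s-2\alpha+\frac{(K+\alpha)^2}s.\tag{19}$$

Put $t^+=\mathcal Tt$. By (17), the expression defining $U_s(t)$ at $v$ is at least

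$$E(t^+)-\Big(1-\frac{K+\alpha}s\Big)\big(E(t^+)-H(v)\big)+\frac{\|t^+-v\|^2}{2s}.\tag{20}$$

Let $\mu=(1-\frac{K+\alpha}s)/(1-\frac K{s'})$. We have $0<\mu\le1$, because $(K+\alpha)s'\ge(K+\alpha)(s-2\alpha)\ge Ks$. We also have $\mu^2/s'\le1/s$, because

$$\frac{(s'-K)^2}{s'}\ge s'-2K\ge\frac{(s-K-\alpha)^2}s.$$

For $v'=t^+ +\mu(v-t^+)$, convexity and $H\le E$ give $E(t^+)-H(v')\ge\mu(E(t^+)-H(v))$. Thus the expression defining $U_{s'}(t^+)$ at $v'$ is at most (20). This proves (19).

*Step 2: passing from $V$ to $U$.* Let $c_\alpha=\alpha(2-\alpha)/2\le\frac12$. Sum (10) along the trajectories of $t$ and $v$, and use $\|r(\mathcal T^iv)\|\le\|r(v)\|$. For all $t,v,m$ this gives

$$\|\mathcal T^mt-\mathcal T^mv\|^2+c_\alpha\sum_{i<m}\|r(\mathcal T^it)\|^2\le\|t-v\|^2+m\|r(v)\|^2.\tag{21}$$

Fix $n=\lceil K/\alpha+K^2/c_\alpha\rceil$ and $C_1=4\ell+10n^2$. We claim that

$$U_s(\mathcal T^nt)\le V_{s-C_1}(t)\qquad(s>C_1).\tag{22}$$

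The map $r$ is continuous and monotone, so $I+sr$ is onto by Minty's theorem (Brézis, 1973). Choose $v$ with $v+sr(v)=t$. Write $P=\|r(v)\|$, $t'=\mathcal T^nt$ and $Z=\sum_{i<n}\|r(\mathcal T^it)\|^2$. We have $\|\mathcal T^nv-v\|\le2nP$ and $\|t'-\mathcal T^nv\|\le sP$. Hence (21) yields

$$\tfrac12\|t'-v\|^2+\tfrac{c_\alpha}2Z\le\tfrac12s^2P^2+5n^2sP^2.$$

Summing Lemma 4(3), and using that $E$ decreases along the trajectory, yields

$$\alpha n\big(E(t')-H(v)\big)+\tfrac12\|t'-v\|^2\le\tfrac12s^2P^2+\tfrac{\alpha K}2Z.$$

Combine these with weights $1-\frac K{\alpha n}$ and $\frac K{\alpha n}$. By the choice of $n$, the terms in $Z$ can be dropped. Dividing by $s$ and using Lemma 4(1), we obtain

$$U_s(t')\le\Phi(v)+\big(\tfrac s2+\ell+5n^2\big)P^2.$$

On the other hand, the affine minorant indexed by $v$ in (11) gives $V_\tau(t)\ge\Phi(v)+(s-\frac\tau2-\ell)P^2$. Taking $\tau=s-C_1$ proves (22).

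*Step 3: conclusion.* Set $C_0=C_1+(K+\alpha)^2+2\alpha n$. If $\alpha N>C_0$, then $N>n$ and $N\ge2(K+\alpha)$. By (18) and (22),

$$E(\mathcal T^Nt)\le U_{K+\alpha(N-n)}(\mathcal T^nt)\le V_{\alpha N-C_0}(t).$$

For (14), put $s_i=\tau+(N-i)\big(2\alpha-(K+\alpha)^2/N\big)$ for $n\le i\le N$. Each $s_i$ is at least $N$, so (19) applies to each pair $(s_i,s_{i+1})$. Therefore

$$V_\tau(\mathcal T^Nt)\le U_{s_N}(\mathcal T^Nt)\le U_{s_n}(\mathcal T^nt)\le V_{s_n-C_1}(t).$$

Finally, $s_n-C_1\ge\tau+2\alpha N-C_0$. ∎

### A.6. Proof of Theorem 6 and Corollary 7

If $M=0$, then $d=0$, and $\Delta_T=0$ by Lemmas 3 and 4(5). Assume $M>0$.

**Upper bound.** We count iterations backward from $T$ and group them into windows with square endpoints. Let $\nu=\lceil8+2(C_0+2)/\alpha\rceil$ and put

$$X_j=\xi_{T-j^2},\qquad N_j=2j-1,\qquad e_j=S_{j^2}-S_{(j-1)^2}.$$

Lemma 3 gives

$$\|X_{j-1}-\mathcal T^{N_j}X_j\|\le e_j,\qquad\|t_T-\mathcal T^{\nu^2-1}X_\nu\|\le\nu^2M.\tag{23}$$

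Let $W_m$ be the sum of the last $\min(m,T)$ entries of $\theta$, so that $W_m\le m$ by Lemma 1. Define

$$\varphi(x)=\int_0^x\frac{ds}{1+3\nu/\sqrt s},\qquad\Theta_j=\varphi(W_{j^2})-\varphi(W_{(j-1)^2}).$$

For $j\ge\nu$,

$$\sum_{i\le j}\Theta_i\le\varphi(j^2)\le\frac{j^3}{j+3\nu}\le j^2-\frac{3\nu j}4.$$

Set $\tau_\nu=\alpha(\nu^2-1)-C_0$ and $\tau_j=\tau_{j-1}-2\alpha\Theta_j+2\alpha N_j-C_0$. For $j>\nu$,

$$\begin{aligned}\tau_{j-1}-2\alpha\Theta_j&=2\alpha(j-1)^2-\alpha\nu^2-\alpha-(j-\nu)C_0-2\alpha\sum_{i=\nu+1}^j\Theta_i\\&\ge j\big(\tfrac12\alpha\nu-4\alpha-C_0\big)\ge2j>N_j.\end{aligned}$$

Also $\alpha N_j>C_0$. We may therefore apply (12) and then (14) to obtain

$$V_{\tau_{j-1}}(X_{j-1})\le V_{\tau_j}(X_j)+\frac{e_j^2}{4\alpha\Theta_j}.$$

If $\Theta_j=0$, then $e_j=0$ and the last term is omitted. Once $j^2\ge T$, we have $X_j=t_\star$ and $V_{\tau_j}(X_j)=0$. Summing and using (13),

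$$E(\mathcal T^{\nu^2-1}X_\nu)\le\frac1{4\alpha}\sum_{j>\nu}\frac{e_j^2}{\Theta_j}.\tag{24}$$

Let $h$ equal $d^\circ_{T-m+1}$ on $[W_{m-1},W_m)$ for $1\le m\le T$, and zero elsewhere. By Lemma 1, $0\le h\le M$ and $\int h^2=\|d^\circ\|^2$. The integrals of $h$ and $\varphi'$ over $[W_{(j-1)^2},W_{j^2})$ are $e_j$ and $\Theta_j$. Cauchy–Schwarz on each such interval gives

$$\sum_{j>\nu}\frac{e_j^2}{\Theta_j}\le\int_0^\infty\frac{h^2}{\varphi'}=\|d^\circ\|^2+3\nu\int_0^\infty\frac{h(x)^2}{\sqrt x}\,dx.$$

Splitting the last integral at $x=\|d^\circ\|^2/M^2$ bounds it by $3M\|d^\circ\|$. Thus (24) is at most $(\|d^\circ\|+5\nu M)^2/(4\alpha)$. By (23), Lemma 4(4,5) and $b_T\le M/\alpha$,

$$\sqrt{\Delta_T/\rho}\le\frac{\|d^\circ\|+5\nu M}{2\sqrt\alpha}+(2+\kappa)\nu^2M+\frac{\sqrt{\ell+1/2}}\alpha M.$$

Since $M\le\|d^\circ\|$, this proves the upper bounds in (15) and (16).

**Lower bound.** Take any numbers $0=\sigma_0\le\sigma_1\le\dots\le\sigma_T$. In $\mathbb R^T$, let $A=I$, $B=-I$, $c=0$, $f=0$ and

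$$\hat g(y)=\sum_{j=1}^T\omega_j|y^{(j)}|,\qquad\omega_j=\sqrt{\sigma_j^2-\sigma_{j-1}^2}.$$

Assumption 1 holds at the origin. Put $\pi_k=(\omega_1,\dots,\omega_k,0,\dots,0)$, which has norm $\sigma_k$. Put $\bar\pi_k=\pi_k/\sigma_k$, or $\bar\pi_k=0$ if $\sigma_k=0$.

Start from $y_0=D\bar\pi_1/\chi$ and $u_0=(\alpha-1)y_0$, which satisfy (6). Choose

$$w_k=y_{k-1}+u_{k-1}+a_k\bar\pi_k,\qquad y_k=y(t_k)+s_k\bar\pi_k,$$

where $s_k=\max(b_k-\zeta_k,0)$ and $\zeta_k=\sigma_k-\langle\gamma(t_k),\bar\pi_k\rangle$. The $j$th coordinate of $\gamma(t_k)$ lies in $[-\omega_j,\omega_j]$, so $\zeta_k\ge0$.

The first subproblem has excess at most $a_k^2/2$. Since $\hat g$ is sublinear and $\hat g(\bar\pi_k)=\sigma_k$, the second has excess at most $s_k\zeta_k+s_k^2/2\le b_k^2/2$. So this is a valid run.

For $k\ge1$, the vectors $t_k,y_k,u_k$ are supported on the first $k$ coordinates. Since $u_k=s_k\bar\pi_k-\gamma(t_k)$,

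$$\langle\pi_T,u_k\rangle=\sigma_k(s_k+\zeta_k-\sigma_k)\ge\sigma_k(b_k-\sigma_k).$$

Moreover, $t_1=(\chi D+\alpha a_1)\bar\pi_1$ and $t_{k+1}=t_k+\alpha u_k+\alpha a_{k+1}\bar\pi_{k+1}$. Hence

$$\langle\pi_T,t_T\rangle\ge\sum_{k=1}^T\sigma_k(d_k-\alpha\sigma_k)-\alpha\sigma_T(b_T-\sigma_T).\tag{25}$$

As $\Delta_T/\rho=\hat g(y_T)\ge\langle\pi_T,t_T+u_T\rangle$,

$$\Delta_T/\rho\ge\sum_{k=1}^T\sigma_k(d_k-\alpha\sigma_k)+(1-\alpha)\sigma_T(b_T-\sigma_T).\tag{26}$$

Choose $\sigma=d^\circ/(2\alpha)$. Then $0\le b_T\le2\sigma_T$, and Lemma 1 gives

$$4\alpha\Delta_T/\rho\ge\|d^\circ\|^2-\frac{|1-\alpha|}\alpha M^2.$$

This completes (15). For $\alpha\ge1$ it also gives $\Delta_T\ge\rho\|d^\circ\|^2/(4\alpha^2)$. For $\alpha<1$, the choice $\sigma=d^\circ/2$ in (26) gives $\Delta_T\ge\rho\|d^\circ\|^2/4$. This completes (16).

**The corollary.** If $d$ is nonincreasing, every entry of $d^\circ$ equals $S_T/T$. Thus $\|d^\circ\|=S_T/\sqrt T$ and $M=S_T/T$, so (15) gives (3). By (16), $\overline\Delta_T$ has the order of $S_T^2/T$. Finally, a nonincreasing sequence satisfies $S_T=o(\sqrt T)$ exactly when $d_k=o(k^{-1/2})$. Both criteria follow. ∎

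## Appendix B. Proofs for Sections 4 and 5

### B.1. Proof of Lemma 9

Write $r_i=r(\mathcal T^it)$, $t'=\mathcal T^Nt$, $P=\|r(v)\|$ and $Z=\sum_{i<N}\|r_i\|^2$. Lemma 4 and (11) give

$$\sum_{i<N}\big(E_\eta(\mathcal T^it)-E_\eta(t')\big)\ge\tfrac12\alpha(1-\eta)N^2\|r_N\|^2,$$

$$\alpha\sum_{i<N}\big(E_\eta(\mathcal T^it)-H(v)\big)\le\tfrac12\|t-v\|^2-\tfrac12\|t'-v\|^2+\tfrac{\alpha K}{4\eta}Z,$$

$$H(v)-E_\eta(t')\le H(v)-H(t')\le2\ell P^2+P\|t'-v\|.$$

Combine these and use $\alpha NP\|t'-v\|-\frac12\|t'-v\|^2\le\frac12\alpha^2N^2P^2$. The result is

$$(1-\eta)\|r_N\|^2\le\Big(1+\frac CN\Big)P^2+\frac C{N^2}\Big(\|t-v\|^2+\frac Z\eta\Big).\tag{27}$$

Taking $\eta=\frac12$ and bounding $Z$ by (21), we get $\|r_N\|^2\le Q$, where $Q=C(P^2+\|t-v\|^2/N^2)$.

Now apply (27) to the pair $(\mathcal T^Nt,\mathcal T^Nv)$ with $\eta=1/(2\sqrt N)$. The distance between these points is at most $\|t-v\|$. The residual at the second is at most $P$, and the new sum $Z$ is at most $NQ$. Dividing by $1-\eta$ proves the lemma. ∎

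### B.2. Proof of Theorem 10

**Upper bound on the residuals.** For $j\ge1$, let $Y_j=\mathcal T^{2^j}\xi_{T-2^{j+1}}$. Lemma 3 gives $\|\xi_{T-2^j}-Y_j\|\le S_{2^{j+1}}$. Lemma 9, with $t=\xi_{T-2^{j+1}}$ and $v=Y_{j+1}$, then gives

$$\|r(Y_j)\|^2\le(1+C2^{-j/2})\|r(Y_{j+1})\|^2+C4^{-j}S_{2^{j+2}}^2.$$

For large $j$ we have $Y_j=t_\star$. Iterating yields $\|r(Y_1)\|^2\le C\Gamma$. By Lemma 3, $\|t_{T-1}-Y_1\|\le S_4\le4\sqrt\Gamma$, so $\|r(t_{T-1})\|\le C\sqrt\Gamma$.

From (7), $t_T-t_{T-1}=\alpha(w_T-y_{T-1})$. Nonexpansiveness of the proximal maps gives

$$\begin{aligned}\|w_T-y_{T-1}\|&\le\|r(t_{T-1})\|+a_T+3b_{T-1},\\ \|y_T-y_{T-1}\|&\le\alpha\|w_T-y_{T-1}\|+b_T+b_{T-1}.\end{aligned}$$

Both right-hand sides are at most $C\sqrt\Gamma$. Hence $R_T=\|w_T-y_T\|^2+\|y_T-y_{T-1}\|^2\le C\Gamma$.

**Lower bound on the residuals.** Partition $\{1,\dots,T\}$ into $I_0=\{T\}$ and the sets $I_j=\{k\ge1:T-2^j<k\le T-2^{j-1}\}$, $j\ge1$. Put $m_j=\sum_{k\in I_j}d_k$. For each $j$ with $m_j>0$ we construct a run that is exact outside $I_j$ and starts at the solution unless $1\in I_j$.

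For $j=0$, take $f=g=0$ in one dimension. Choose $w_T=a_T$ and $y_T=\alpha a_T+b_T$. Then $R_T\ge m_0^2/4$.

For $j\ge1$, use the construction of Appendix A.6 with the tolerances and $D$ restricted in this way. Take $\sigma_k=\omega:=m_j/2^{j+2}$ for $k>\max(T-2^j,0)$, and $\sigma_k=0$ otherwise. Only one weight is nonzero. By (25), the corresponding coordinate of $t_T$ is at least $m_j-\alpha2^j\omega\ge\omega$. The last iteration is exact, so $\|u_T\|=\omega$. Since $w_T=y_{T-1}+u_{T-1}$, (7) gives

$$u_T=(1-\alpha)(w_T-y_T)+(2-\alpha)(y_T-y_{T-1}).$$

Therefore $R_T\ge\omega^2/5=4^{-j}m_j^2/80$.

Take the direct sum of these instances. At each iteration at most one summand is inexact, and at most one summand starts away from its solution. The sum is therefore a valid run, and $\overline R_T\ge\frac1{80}\sum_j4^{-j}m_j^2$. Finally,

$$2^{-j}S_{2^j}=\sum_{i\le j}2^{i-j}(2^{-i}m_i),$$

so Young's convolution inequality gives $\Gamma\le4\sum_j4^{-j}m_j^2$.

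**The gap.** Define the nonnegative functions

$$p(w)=\hat f(w)-\hat f(y_\star)-\langle u_\star,w-y_\star\rangle,\qquad q(y)=\hat g(y)-\hat g(y_\star)+\langle u_\star,y-y_\star\rangle.$$

Then $G_T/\rho=p(w_T)+q(y_T)$ and $\Delta_T/\rho=p(y_T)+q(y_T)$. By (5), $\|\nabla p\|^2\le2\ell p$, so $\sqrt p$ is $\sqrt{\ell/2}$-Lipschitz. Hence every run satisfies

$$|\sqrt{G_T}-\sqrt{\Delta_T}|\le\sqrt{\rho\ell R_T/2}.$$

The claims about $\overline G_T$ now follow from the residual bound, (15) and Lemma 1(3). ∎

### B.3. Proof of Proposition 11

Work in one dimension with $A=1$, $B=-1$, $c=0$, $f=0$, $y_0=D>0$ and $u_0=0$. Exact iterations give $t_1=D$ and $t_{k+1}=t_k-\alpha\gamma(t_k)$.

For $\alpha=2$, let $\hat g(y)=D|y|$ and $T\ge2$. The exact run has $t_k=\pm D$ and $y_k=0$. Allow a single error, in $w_T$, of size $a_T=D/(2\sqrt T)$, and choose its sign to increase $|t_T|$. Then $|y_T|=D/\sqrt T$ and $\Delta_T=\rho D^2/\sqrt T$. Lemma 1(2) gives $\|d^\circ\|^2\le9D^2/T$, so $\Delta_T/\|d^\circ\|^2$ is unbounded.

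For $\alpha>2$, let $\hat g(y)=\lambda y^2/2$ with $\alpha\lambda/(1+\lambda)>2$. Then $y_k$ is a nonzero geometric sequence with ratio less than $-1$. Both $|y_T|$ and $|\frac1T\sum_{k=1}^Ty_k|$ tend to infinity. Since $f=0$ and $u_\star=0$, each quantity in the statement is the value of $g$ at one of these two points. ∎
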